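# How Much Can Adaptivity Save? A Square-Root Law for Budget Allocation in Multi-Turn LLM Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating large language models (LLMs) over many turns is expensive, and recent methods reduce the cost by deciding, turn by turn, which conversations to continue. These methods outperform particular static baselines. We determine how far dynamic allocation can outperform the *best* static allocation. Suppose an event has rate $p$ within $M$ turns, and this rate must be certified to accuracy $\varepsilon$ without distributional assumptions, where $\varepsilon\le p\le1/2$. The largest possible saving is, up to universal constants,
$$G=\min\bigl\{M,\ \sqrt{M/p},\ p/\varepsilon,\ 1/\sqrt\varepsilon\bigr\}.$$
This holds in finite samples, against procedures that may pause, resume and coordinate conversations. For any fixed number $r$ of allocation rounds, the gap is of order $G^{1/r}$. In particular, a dynamic budget $B$ can always be replaced by a static budget $O(B^{4/3})$, or $O(B^{5/4})$ when calibrating a lower predictive bound at a fixed coverage level. Both exponents are optimal. The mechanism is constructive: every history-dependent continuation policy can be thinned to fit under the schedule $\mathbb P(C\ge t)\propto t^{-1/2}$, which never inspects a conversation. When the horizon of interest is chosen after data collection, this schedule is worst-case optimal even among dynamic procedures.

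## 1 Introduction

A jailbreak may need dozens of exchanges, and an agent may work for hundreds of steps before it finishes a task. An evaluator who wants to know how often such events occur, or how long they take, pays for every turn. With a limited budget, some conversations must be stopped before their outcome is known.

Davidov et al. [1] choose the stopping times before any interaction takes place. They calibrate a *lower predictive bound* (LPB) on the time-to-event from the censored data. Feldman and Romano [2] propose DAPRO, which reads each conversation as it unfolds and continues it with a history-dependent probability. In their experiments this reduces the variance severalfold.

This leaves a basic question open: how much of such a saving requires adaptivity? The static baseline runs each conversation to its target length or skips it. A static allocation could also cut conversations at random depths and use the partial transcripts. In the other direction, a dynamic procedure could do more than DAPRO, by comparing conversations and returning to those it had paused. Comparing two algorithms does not tell us how the two classes compare.

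One might expect the gap to be as large as the horizon $M$, since a dynamic procedure can discard after one turn a conversation on which a static one spends $M$. We show that for a fixed event rate the gap is at most of order $\sqrt M$. The reason is that the outcome is bounded. Conversations that receive far more than their share of the budget must be rare, and rare conversations can contribute only a limited amount of variance.

### 1.1 Our contribution

- **Static Emulation of Dynamic Policies.** We convert any continuation policy and predictor, accurate or not, into an unbiased estimator for statically censored data. A variance–cost product $\Sigma$ becomes at most $\sqrt{M\Sigma}$, and the constant $1$ is optimal (Theorem 1).
- **The Worst-Case Value of Adaptivity.** We determine the gap between static and fully dynamic procedures jointly in the horizon, the event rate and the accuracy, with no restriction on estimators. We do the same for every fixed number of rounds (Theorem 2 and Corollary 1).
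- **One Dataset for Unknown Models and Questions.** A single schedule obeys the square-root law for all horizons and for a whole family of candidate models. Its dependence on model uncertainty is optimal among static procedures. Its dependence on the dynamic budget is optimal among all procedures (Theorem 3).

### 1.2 Problem setup

A conversation is a sequence of exchanges $Z_1,Z_2,\ldots$ from a countable set, with an arbitrary joint law $P$. The first exchange contains the prompt $X$, and every exchange carries a binary audit label. Write $H(t)=(Z_1,\ldots,Z_t)$ and $H(0)=\emptyset$, and let $T$ be the first flagged turn. Given a function $f$ from prompts to $\{1,\ldots,M\}$, set
$$A=\mathbb I\{T\le f(X)\},\qquad b=\min\{T,f(X)\},\qquad \mu(P)=\mathbb E_P[A].$$
The conversation is *finished* after turn $b$. For $f\equiv M$, the quantity $\mu$ is the event rate. In general it is the miscoverage of the LPB $f+1$.

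**Procedures.** A *dynamic procedure* repeatedly opens a new independent conversation or extends an unfinished one. It may use all past observations and private randomness. Each turn costs one unit, and opening a conversation commits the procedure to its first turn.

An *$r$-round procedure* works in $r$ batches. In each batch it may open conversations and look at their prompts. It then fixes a target length for every conversation, old or new, before seeing any further response. A conversation that finishes early costs nothing more. One-round procedures are called *static*.

**Task.** Fix $\varepsilon>0$ and $\delta\le1/4$, and write $p=\mu(P)$. A procedure *certifies* $P$ if it accepts
$$\text{with probability}\ge1-\delta\text{ under }P,\qquad\text{with probability}\le\delta\text{ under every }Q\text{ with }\mu(Q)>p+\varepsilon. \tag{1}$$
Let $B_r(P)$ be the infimum of the expected cost under $P$ over $r$-round procedures satisfying (1). Define $B_\infty(P)$ in the same way for dynamic procedures. Both classes may be tailored to $P$, as if given a perfect predictive model, but both must remain valid when that model is wrong. Theorems 1 and 3 treat imperfect models.

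Requirement (1) underlies two tasks of [2].

- *LPB calibration.* Consider nested candidate bounds, among which $f+1$ has miscoverage $\alpha-\varepsilon$ under $P$. A distribution-free PAC calibration at level $\alpha$ that reaches this candidate with probability $1-\delta$ satisfies (1). Conversely, (1) gives such a calibration: output $f+1$ on acceptance and the trivial bound otherwise.
- *Metric estimation.* An *$\varepsilon$-interval at $P$* is a level-$(1-\delta)$ confidence interval for $\mu$, valid under every law, that under $P$ both covers $p$ and has width at most $\varepsilon$ with probability at least $1-\delta$. Accepting when its upper end is at most $p+\varepsilon$ gives (1). The procedures in Theorems 2(a) and 3(a) return such intervals.

Let $L=\mathbb E_P[f(X)]$. For the comparison of optimal budgets we assume
$$p\le\tfrac12,\qquad \mathbb E_P[f(X)A]\le L/2,\qquad \varepsilon\le L/(4\max f). \tag{2}$$
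For a constant horizon this says only that $p\le1/2$ and $\varepsilon\le1/4$. We write $\ell=(1-2\delta)\log\frac{1-\delta}{\delta}$, so that $\ell\ge1/2$ and $\ell\asymp\log(1/\delta)$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants unless stated otherwise.

## 2 Background

A *design* consists of reach probabilities $1=\rho_0\ge\rho_1\ge\cdots>0$ and predictions $m_t\in[0,1]$. Here $\rho_t$ is a function of $H(t-1)$, the prediction $m_t$ is a function of $H(t)$, and $m_b=A$. With an independent $U\sim\mathrm{Unif}(0,1)$, turn $t\le b$ is acquired exactly when $U\le\rho_t$. The augmented inverse-probability estimator [3] is
$$\tilde A=m_0+\sum_{t=1}^b\frac{\mathbb I\{U\le\rho_t\}}{\rho_t}(m_t-m_{t-1}). \tag{3}$$
The deployment phase of DAPRO has this form. Its plain weighted estimator corresponds to $m_t=0$ for $t<b$.

For a fixed conversation, $\xi_t=\mathbb I\{U\le\rho_t\}/\rho_t$ is a martingale and $\tilde A-A=\sum_t(\xi_t-\xi_{t-1})(A-m_{t-1})$. This gives the identities of [2, Proposition 1]:
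$$\mathbb E_U\tilde A=A,\qquad \operatorname{Var}_U\tilde A=\sum_{t=1}^b d_t\,(A-m_{t-1})^2,\qquad d_t:=\frac1{\rho_t}-\frac1{\rho_{t-1}}. \tag{4}$$
Let $V$ be the total variance of $\tilde A$, and let $K=\mathbb E\sum_{t\le b}\rho_t$ be its expected cost. A budget $B$ buys $B/K$ replicates, whose average has variance $VK/B$. Designs are therefore compared by the product $VK$ [4].

Further related work is discussed in Appendix A.

## 3 Proposed Method

The method has two steps. The first pushes a dynamic policy under a deterministic envelope. The second acquires enough data to run any policy under that envelope.

### 3.1 Step I: Thinning a policy by its own spending

Given a design $(\rho,m)$ and a price $a>0$, define, for $1\le t\le b$,
$$\frac1{\rho'_t}=\frac1{\rho_t}+4a\sum_{s=1}^t\rho_s,\qquad m'_{t-1}=\frac{d_t\,m_{t-1}+4a\rho_t\cdot\frac12}{d_t+4a\rho_t}, \tag{5}$$
with $\rho'_0=1$ and $m'_b=A$. The new policy stops more often where the old one has already spent a lot. At these additional stops it predicts $1/2$.

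Since $\rho$ is nonincreasing, $\sum_{s=1}^t\rho_s\ge t\rho_t$. Therefore
$$\frac1{\rho'_t}\ge\frac1{\rho_t}+4at\rho_t\ge4\sqrt{at}. \tag{6}$$
The right-hand side depends on neither the policy nor the conversation. If we censor at
$$C=\bigl\lfloor1/(16aU^2)\bigr\rfloor, \tag{7}$$
the data contain every turn that the thinned policy would request. We can then compute its estimator $\tilde A'$ offline.

### 3.2 Step II: Acquisition in $r$ rounds

Suppose a policy satisfies $\rho_t\le e_t$ for a deterministic nonincreasing sequence $e$. With $\max\emptyset=0$, put
$$C=\max\{1\le t\le f(X):U\le e_t\},\qquad \tau=\max\{1\le t\le b:U\le\rho_t\}\le C.$$
Fix $g\ge1$. In round 1, run the conversation to length $\max\{1,\lceil Cg^{1-r}\rceil\}$. In round $j\ge2$, extend it to length $\lceil Cg^{j-r}\rceil$ if $\tau$ exceeds its current length. This condition can be checked from the observed prefix. After round $r$, at least $\tau$ turns are available.

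An extension in round $j\ge2$ requires $\tau\ge Cg^{j-1-r}+1$, and then $\lceil Cg^{j-r}\rceil\le g\tau$. Hence
$$\text{cost of the conversation}\ \le\ 1+Cg^{1-r}+g\tau. \tag{8}$$

### 3.3 Theoretical guarantees

All proofs are in Appendix B. The first result applies to any outcome $A\in[0,1]$ and does not use (2).

**Theorem 1 (Square-root law).** *For every design and every $a>0$, the estimator $\tilde A'$ is computable from $U$ and the conversation censored at (7). For every fixed conversation,*
$$\mathbb E_U\tilde A'=A,\qquad \operatorname{Var}_U\tilde A'\le\operatorname{Var}_U\tilde A+a\sum_{t=1}^b\rho_t,\qquad \mathbb E_U\min\{b,C\}\le\frac{\sqrt b}{2\sqrt a}.$$
*If the design has variance $V>0$ and cost $K$, then $a=V/K$ gives a static allocation whose variance $V'$ and cost $K'$ satisfy*
$$V'K'\le\mathbb E\bigl[\sqrt b\bigr]\sqrt{VK}\le\sqrt{M\cdot VK}. \tag{9}$$
*The constant is optimal. For every $c<1$ there are a horizon, a law and a design such that $V'K'>c\sqrt{M\cdot VK}$ for every static censoring time and every estimator that is unbiased for each conversation.*

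The first three statements hold conversation by conversation. They therefore apply to a fixed benchmark, and also when $\rho_1$ and $m_0$ depend on the prompt. Once $a$ is fixed, the policy and predictor may be fitted on separate data after collection has ended.

Our main result compares optimal budgets.

**Theorem 2 (The value of adaptivity).** *Let $\varepsilon\le p$, and define*
$$G=\min\Bigl\{L,\ \sqrt{L/p},\ p/\varepsilon,\ 1/\sqrt\varepsilon\Bigr\}.$$

*(a) For every $f$ and $P$ satisfying (2), and every $r\ge1$,*
$$B_r(P)\lesssim G^{1/r}B_\infty(P).$$

*(b) Let $f\equiv M$. For all $M$, $r$, $p\le1/2$ and $\varepsilon\le\min\{p,1/4\}$, there is a law with event rate $p$ and a single prompt such that*
$$B_r(P)\gtrsim\max\bigl\{G^{1/r}/r,\ G^{1/(2r)}\bigr\}\,B_\infty(P).$$

Thus the worst-case gap is of order $G^{1/r}$ for each fixed $r$. Order $\log G$ rounds are necessary and sufficient to make it constant. Eliminating the other parameters gives a relation between the budgets alone.

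**Corollary 1 (Optimal exponents).** *Under the assumptions of Theorem 2(a),*
$$B_r\lesssim B_\infty^{\,1+1/(3r)}\qquad\text{and}\qquad B_r\lesssim p^{-1/(4r)}B_\infty^{\,1+1/(4r)}.$$
*For each fixed $r$, the first exponent cannot be lowered. For each fixed $r$ and $p$, neither can the second.*

Finally, suppose the evaluator knows neither the law nor the horizon that will be of interest. Let $\mathcal P$ be a finite family of laws with $P(T\le M)\le1/2$, and let $\varepsilon\le1/4$. Write $B_\infty(P,t)$ for the optimal dynamic budget when $f\equiv t$, and set
$$B^*=\max_{P\in\mathcal P,\ t\le M}B_\infty(P,t),\qquad B_{\rm full}=M\ell/\varepsilon^2.$$
Here $B^*$ is the budget of a dynamic oracle that is told both $P$ and $t$. Up to constants, $B_{\rm full}$ is the worst-case budget for complete runs.

**Theorem 3 (Unknown model and unknown question).**

*(a) Draw censoring times independently with $\mathbb P(C\ge s)=s^{-1/2}$ for $s\le M$. An expected budget*
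$$\lesssim\sqrt{B_{\rm full}\,\bigl(B^*+M\log|\mathcal P|\bigr)}$$
*gives, for each $t\le M$, an interval for $\mathbb P(T\le t)$ that is an $\varepsilon$-interval at every $P\in\mathcal P$.*

*(b) For every integer $1\le k\le\frac14\min\{\sqrt M,\varepsilon^{-1/2}\}$, there is a single law with $B^*\lesssim B_{\rm full}/k^2$ and the following property. Any dynamic procedure whose transcript suffices to certify it at each horizon $t\le M$ costs $\gtrsim B_{\rm full}/k$.*

*(c) Let $M\ge2$, and let $d$ be an even perfect square with $256\le d\le1/(16\varepsilon^2)$. There is a family with $|\mathcal P|\le2^d$ and $B^*\lesssim\ell(M+\sqrt d)/\varepsilon$. One dynamic procedure certifies all its members at horizon $M$ within a budget of this order. Every static procedure that does so costs at least $M\sqrt d/(100\varepsilon)$.*

Part (b) shows that dynamic allocation cannot improve the bound $\sqrt{B_{\rm full}B^*}$ when the dataset must serve the whole survival curve. Part (c), with constant $\delta$, $M\ge\sqrt d$ and $d\gg1/\varepsilon$, shows that the term $M\log|\mathcal P|$ is needed.

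## 4 Where dynamic allocation wins

The following informal calculation explains the four terms of $G$. Appendix B.4 makes it rigorous.

Suppose an early turn settles the outcome of all but a fraction $1/D$ of the conversations. The others are resolved near turn $M$. They can carry a variance of order at most $v=\min\{p,1/D\}$.

A static procedure cannot tell which conversations will remain undecided. It must complete about $v/\varepsilon^2$ conversations, at cost $Mv/\varepsilon^2$. A dynamic procedure pays
$$\frac{Mv}{D\varepsilon^2}+\frac p{\varepsilon^2}+\frac M\varepsilon.$$
The first term follows the undecided conversations. The second measures the early outcomes. The third checks that apparently settled conversations really are settled, which distribution-free validity requires.

The saving is of order $D$ as long as the first term dominates, that is, while $v/D\ge\max\{p/M,\varepsilon\}$. These four inequalities say exactly that $D\le G$.

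## 5 Discussion and impact statement

Dynamic allocation can give a polynomial saving over every static method, and Theorem 2 identifies the polynomial. The largest savings require a long horizon, high accuracy, and histories that nearly determine most outcomes early. The results also suggest a stronger baseline for empirical comparisons: random-depth censoring combined with an augmented estimator.

Our analysis has limitations. Budgets are measured in expectation. Procedures may not fork a conversation from an earlier prefix. Theorems 2 and 3 concern event rates up to $1/2$, and the two bounds in Theorem 2 can differ by a factor of order $r$. The finite-sample constants are not optimized, and we report no experiments. How close real conversations come to the worst case is an empirical question.

Static datasets are easy to audit and reuse, because their collection does not depend on a score chosen by the developer. As in earlier work, the guarantees concern the evaluated attacker, target and judge. They should not be read as covering other attacks.

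## A Additional related work

The closest works are [1, 2], which analyze specific allocation rules. Later work treats online predictive bounds under a budget [5], and [6] allocates treatments for censored outcomes. To our knowledge, the gap between the best static and the best dynamic censoring has not been determined before.

Optimal random truncation that is independent of the path is studied in [7, 8]. In policy evaluation, [9] learns how many samples to collect at each time step. With a single acquisition decision, dynamic allocation becomes Neyman allocation, as in active inference [10]. In that case the square-root law reduces to the elementary inequality $\mathbb E\sigma^2\le\frac12\mathbb E\sigma$ for a conditional standard deviation $\sigma\le1/2$.

Several of our tools have precedents. Armstrong [11] shows asymptotically that dependence between assignments does not improve on an optimized independent design. Reductions from interleaved runs to single-run stopping rules appear in [12, 13]. Lemma 2 is a finite-sample argument of this kind. A universal schedule that ignores the run follows the spirit of [14]. The geometric installments of Section 3.2 resemble successive halving [15], and exponents of the form $1/r$ are familiar from stochastic covering [16].

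## B Theory

Throughout, $m^*_t=\mathbb E_P[A\mid H(t)]$ and $\Delta_t=m^*_t-m^*_{t-1}$, with $\Delta_t=0$ for $t>b$. On histories of $P$-probability zero, we set $m^*=A$ if the history is finished and $m^*=1/2$ otherwise. Given $U$, the sum in (3) with $m=m^*$ is a martingale transform. Hence
$$\operatorname{Var}_P\tilde A=\mathbb E\sum_t\Delta_t^2/\rho_t\qquad\text{when }m=m^*. \tag{10}$$
We also use summation by parts. If $0=u_0\le u_1\le\cdots$ and all $m_s\in[0,1]$, then
$$\Bigl|\sum_{s=1}^tu_s(m_s-m_{s-1})\Bigr|=\Bigl|\sum_{s=1}^t(u_s-u_{s-1})(m_t-m_{s-1})\Bigr|\le u_t. \tag{11}$$

### B.1 Proof of Theorem 1

Both $\rho'_t$ and $m'_{t-1}$ are functions of $H(t-1)$, so (5) defines a design. Its increments are $d'_t=d_t+4a\rho_t$. By (6), $U\le\rho'_t$ implies $t\le C$, which proves computability. Unbiasedness follows from (4).

By convexity and $(A-\frac12)^2\le\frac14$,
$$d'_t(A-m'_{t-1})^2\le d_t(A-m_{t-1})^2+a\rho_t.$$
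Summing over $t$ gives the variance bound. Also,
$$\mathbb E_U\min\{b,C\}\le\sum_{t=1}^b\frac1{4\sqrt{at}}\le\frac{\sqrt b}{2\sqrt a}.$$
Thus $V'\le V+aK$ and $K'\le\mathbb E[\sqrt b]/(2\sqrt a)$. Taking $a=V/K$ gives (9).

*Optimality.* Let $f\equiv M$, $\kappa=M^{-1/4}$ and $M\to\infty$. There is one prompt. For $2\le t\le M$, with probability $\kappa/t$ the first response announces $t$. The event then occurs at turn $t$ with probability $1/2$. There are no other events. An announcement has total probability at most $\kappa\log M=o(1)$, and $\mathbb E\Delta_t^2=\kappa/(4t)$ for $t\ge2$.

Take $m=m^*$ and $\rho_1=1$. After an announcement of $t$, use $\rho_s=t^{-1/2}$ for $2\le s\le t$. Use $\rho_s=1/M$ everywhere else. By (10),
$$V\le\kappa\log M+\kappa\sqrt M/2,\qquad K\le2+2\kappa\sqrt M.$$
So $\sqrt{M\cdot VK}\le(1+o(1))\kappa M$.

Now let $C$ be any static censoring time, with $\pi_t=\mathbb P(C\ge t)$. Let $\hat A$ be a possibly randomized estimator that is unbiased for each conversation. On $\{C<t\}$, it depends only on $H(t-1)$ and private randomness. Therefore
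$$\mathbb E[\hat A\,\mathbb I\{C\ge t\}\Delta_t]=\mathbb E[\hat A\Delta_t]=\mathbb E\Delta_t^2.$$
In particular, every $\pi_t$ is positive. The variable $S=\sum_t\mathbb I\{C\ge t\}\Delta_t/\pi_t$ satisfies $\operatorname{Cov}(\hat A,S)=\operatorname{Var}S$. It follows that
$$V'\ge\operatorname{Var}S\ge\sum_{t=2}^M\frac{\kappa}{4t\pi_t}.$$
Since $K'\ge(1-o(1))\sum_t\pi_t$, Cauchy–Schwarz gives
$$V'K'\ge(1-o(1))\frac\kappa4\Bigl(\sum_{t=2}^Mt^{-1/2}\Bigr)^2=(1-o(1))\kappa M.\qquad\blacksquare$$

### B.2 From procedures to intensities and back

An *intensity* is a positive sequence $\lambda_t=\lambda(H(t-1))$ that is nonincreasing along every conversation. Its variance and cost under $P$ are
$$\mathcal V(\lambda)=\mathbb E\sum_{t\le b}\Delta_t^2/\lambda_t,\qquad \mathcal K(\lambda)=\mathbb E\sum_{t\le b}\lambda_t.$$
For a procedure, let $N(h)$ be the number of conversations that it extends from history $h$. The first lemma is the standard change-of-measure bound; see [17].

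**Lemma 1.** *Suppose a procedure accepts with probability at least $1-\delta$ under $P$ and at most $\delta$ under $Q$. Then*
$$\sum_h\mathbb E_P[N(h)]\;\mathrm{KL}\bigl(P(\cdot\mid h)\,\|\,Q(\cdot\mid h)\bigr)\ge\ell.$$

*Proof.* By the chain rule, the left-hand side bounds the divergence between the transcripts of the first $n$ steps. Apply data processing to the event of acceptance within $n$ steps, and let $n\to\infty$. The divergence between Bernoulli laws with parameters $1-\delta$ and $\delta$ is $\ell$. ∎

**Lemma 2 (Every procedure yields an intensity).** *Assume (2). Suppose a dynamic procedure certifies $P$ at finite expected cost $\ell\beta$. Then there is an intensity with*
$$\lambda_t\ge\frac1{4\varepsilon}\ \text{ on all histories},\qquad \mathcal K(\lambda)\le2\beta,\qquad \mathcal V(\lambda)\le16\varepsilon^2.$$
*Moreover,*
$$\beta\ge\max\Bigl\{\frac L{4\varepsilon},\ \frac p{64\varepsilon^2}\Bigr\}. \tag{12}$$

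*Proof.* **Step 1: Occupancy.** For an unfinished history $h$, put
$$\lambda^0(h)=\frac{\mathbb E_P[N(h)]}{\ell\,P(h)},$$
and put $\lambda^0(h)=0$ if $P(h)=0$. A conversation can be extended from $(h,z)$ only after reaching it. Hence $\mathbb E N(h,z)\le P(z\mid h)\,\mathbb EN(h)$, and $\lambda^0$ is nonincreasing along conversations. Its cost is $\mathbb E\sum_{t\le b}\lambda^0_t=\beta$.

Write $\mathrm{KL}_t$ for the one-step divergence at $H(t-1)$. By Lemma 1, every $Q$ with $\mu(Q)>p+\varepsilon$ satisfies
$$\mathbb E_P\sum_{t\le b}\lambda^0_t\,\mathrm{KL}_t\ge1. \tag{13}$$

**Step 2: A hidden hazard.** Let $\gamma=4\varepsilon/L$, so that $\gamma f\le1$ by (2). Define $Q$ by drawing each exchange from $P$ and then, with probability $1-e^{-\gamma}$, setting its audit label to $1$. Then $Q(\cdot\mid h)\ge e^{-\gamma}P(\cdot\mid h)$, so $\mathrm{KL}_t\le\gamma$. Since $1-e^{-x}>x/2$ on $(0,1]$,
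$$\mu(Q)-p=\mathbb E\bigl[(1-A)(1-e^{-\gamma f(X)})\bigr]>\frac\gamma2\cdot\frac L2=\varepsilon.$$
By (13), $\beta\ge1/\gamma=L/(4\varepsilon)$. Set $\lambda=\lambda^0+1/(4\varepsilon)$. Then $\mathcal K(\lambda)\le\beta+L/(4\varepsilon)\le2\beta$.

**Step 3: A tilt.** Suppose that $\mathcal V:=\mathcal V(\lambda)>16\varepsilon^2$. Put $\eta=2\varepsilon/\mathcal V<1/(8\varepsilon)$ and
$$R_t=1+\eta\sum_{s\le t}\Delta_s/\lambda_s.$$
This is a martingale, and (11) gives $|R_t-1|\le4\varepsilon\eta\le1/2$. Define $Q$ by $dQ=R_b\,dP$. Then $\mu(Q)-p=\eta\mathcal V=2\varepsilon$.

The one-step likelihood ratio $R_t/R_{t-1}$ has conditional mean one. Using $\log x\le x-1$,
$$\mathrm{KL}_t\le\mathbb E\Bigl[\frac{R_{t-1}}{R_t}+\frac{R_t}{R_{t-1}}-2\Bigm|H(t-1)\Bigr]=\mathbb E\Bigl[\frac{(R_t-R_{t-1})^2}{R_tR_{t-1}}\Bigm|H(t-1)\Bigr]\le\frac{4\eta^2}{\lambda_t^2}\,\mathbb E[\Delta_t^2\mid H(t-1)].$$
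As $\lambda^0\le\lambda$, the left-hand side of (13) is at most $4\eta^2\mathcal V=16\varepsilon^2/\mathcal V<1$. This contradiction proves $\mathcal V\le16\varepsilon^2$.

**Step 4: The first turn.** The number $\lambda_1$ is deterministic, and $\lambda_t\le\lambda_1\le2\beta$. Therefore
$$16\varepsilon^2\ge\mathcal V\ge\frac{p(1-p)}{2\beta}\ge\frac p{4\beta}.$$
This completes (12). ∎

**Lemma 3 (Square-root inequality).** *Every intensity satisfies*
$$\mathbb E\sum_t\sqrt t\,\Delta_t^2\le\tfrac12\sqrt{\mathcal V(\lambda)\,\mathcal K(\lambda)}.$$

*Proof.* By Cauchy–Schwarz, the square of the left-hand side is at most $\mathcal V(\lambda)\,\mathbb E\sum_tt\lambda_t\Delta_t^2$. Since $t\lambda_t\le\sum_{s\le t}\lambda_s$,
$$\mathbb E\sum_tt\lambda_t\Delta_t^2\le\mathbb E\sum_{s\le b}\lambda_s\sum_{t\ge s}\Delta_t^2=\mathbb E\sum_{s\le b}\lambda_s\operatorname{Var}(A\mid H(s-1))\le\tfrac14\mathcal K(\lambda).\qquad\blacksquare$$

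For the converse of Lemma 2 we use [18, Theorems 4 and 10]. Consider $n\ge2$ i.i.d. variables in an interval of length $R$, with mean $\mu$ and standard deviation $\sigma$. Let $\hat\mu$ be their sample mean and $\hat\sigma^2$ their unbiased sample variance. For $x>0$,
$$\mathbb P\Bigl(|\hat\mu-\mu|>\hat\sigma\sqrt{\tfrac{2x}n}+\tfrac{7Rx}{3(n-1)}\Bigr)\le4e^{-x},\qquad \mathbb P\Bigl(|\hat\sigma-\sigma|>R\sqrt{\tfrac{2x}{n-1}}\Bigr)\le2e^{-x}. \tag{14}$$
With $x=\log(8/\delta)$, the first inequality defines the *empirical Bernstein interval*. With probability at least $1-3\delta/4$, it covers $\mu$ and has half-width at most
$$\sigma\sqrt{2x/n}+5Rx/(n-1). \tag{15}$$

**Lemma 4 (Every intensity yields an interval).** *Let $\varepsilon\le1/4$. Suppose that $1/(4\varepsilon)\le\lambda_t\le\Lambda$ on all histories and that $\mathcal V(\lambda)\le20\varepsilon^2$. Then $n\lesssim\ell\Lambda$ replicates of the design $(\lambda/\Lambda,m^*)$ give an $\varepsilon$-interval at $P$. In particular, $B_\infty(P)\lesssim\ell\,\mathcal K(\lambda)$.*

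*Proof.* By (4), the replicates are unbiased under every law. By (11), they lie in a fixed interval of length $R=8\varepsilon\Lambda$. So the empirical Bernstein interval is valid under every law.

Under $P$, (10) gives $\sigma^2\le20\varepsilon^2\Lambda$. For $n=1+\lceil400\Lambda x\rceil$, the half-width (15) is at most $(\sqrt{0.1}+0.1)\varepsilon<\varepsilon/2$. Running the design dynamically costs $n\mathcal K(\lambda)/\Lambda$. ∎

### B.3 Proof of Theorem 2(a)

Take any dynamic procedure that certifies $P$ at finite cost $\ell\beta$. Let $\lambda$ be the intensity from Lemma 2, and define
$$\Lambda=\frac p{\varepsilon^2},\qquad \Lambda_t=\min\Bigl\{\Lambda,\ \frac1\varepsilon\sqrt{\frac\beta t}\Bigr\},\qquad \lambda'_t=\min\{\lambda_t,\Lambda_t\}.$$
By (2) and (12), $\beta\ge\max f$. Together with $p\ge\varepsilon$, this gives $\lambda'_t\ge1/(4\varepsilon)$. Lemma 3 gives $\mathbb E\sum_t\sqrt t\,\Delta_t^2\le3\varepsilon\sqrt\beta$. Hence
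$$\mathcal V(\lambda')\le\mathcal V(\lambda)+\frac\varepsilon{\sqrt\beta}\,\mathbb E\sum_t\sqrt t\,\Delta_t^2+\frac{p(1-p)}\Lambda\le20\varepsilon^2.$$
By Lemma 4, it suffices to generate $n\lesssim\ell\Lambda$ replicates of the design $(\lambda'/\Lambda,m^*)$. We do so as in Section 3.2, with $e_t=\Lambda_t/\Lambda$ and $g=G^{1/r}\ge1$.

We have $\Lambda\,\mathbb E\tau=\mathcal K(\lambda')\le2\beta$, and $\Lambda\le64\beta$ by (12). By Jensen's inequality and both parts of (12),
$$\Lambda\,\mathbb EC=\mathbb E\sum_{t\le f(X)}\Lambda_t\le\min\Bigl\{\frac{Lp}{\varepsilon^2},\ \frac{2\sqrt{L\beta}}\varepsilon\Bigr\}\le\beta\min\Bigl\{64L,\ \frac{4p}\varepsilon,\ 16\sqrt{\frac Lp},\ \frac4{\sqrt\varepsilon}\Bigr\}\le64G\beta.$$
By (8), the total expected cost is at most
$$\frac n\Lambda\bigl(64+64Gg^{1-r}+2g\bigr)\beta\lesssim G^{1/r}\ell\beta.$$
Taking the infimum over dynamic procedures completes the proof. ∎

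### B.4 Proof of Theorem 2(b) and Corollary 1

For each integer $k\ge r$, we construct a law with
$$B_r\gtrsim\frac{k+1-r}{k+3}\,G^{1/k}B_\infty. \tag{16}$$
The choices $k=r$ and $k=2r$ then give the theorem. Let $g=\lfloor(G/16)^{1/k}\rfloor$. If $g<2$, then $G^{1/k}<32$, and (16) follows from $B_r\ge B_\infty$. So assume $g\ge2$, in which case $g\ge G^{1/k}/32$.

**Step 1: The law.** Set
$$D=g^k,\qquad v=\min\{p,1/(4D)\},\qquad t_j=g^{j-1}\lfloor M/D\rfloor\quad(1\le j\le k+1).$$
Since $D\le G/16$, we have $t_1\ge16$ and $M/2\le t_{k+1}\le M$. We also have $v/D\ge16\max\{\varepsilon,p/M\}$. Therefore
$$W:=\frac{Mv}{D\varepsilon^2}\ge\max\Bigl\{\frac M\varepsilon,\ \frac p{\varepsilon^2}\Bigr\}.$$
Each exchange displays the current state, which evolves as follows.

- At turn 1, the event occurs with probability $p-v$. With probability $1/2$, the conversation becomes *active*. Otherwise it becomes *inert*.
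- At turn $t_j$, for $j\le k$, an active conversation stays active with probability $1/g$. Otherwise it becomes inert.
- At turn $t_{k+1}$, an active conversation tosses a *final coin*. The event occurs with probability $s=2Dv\le1/2$. Otherwise the conversation becomes inert.

Nothing changes at other turns, and inert conversations never have an event. The event rate is $p-v+s/(2D)=p$.

**Step 2: The dynamic budget.** Take $\lambda_1=p/\varepsilon^2$. At later turns, use $v/\varepsilon^2$ on active histories in the support of $P$, and $1/\varepsilon$ on all other histories. Since $\mathbb E\Delta_1^2\le p$ and $\mathbb E\sum_{t\ge2}\Delta_t^2\le v$, we have $\mathcal V(\lambda)\le2\varepsilon^2$.

The expected number of turns taken from an active state is at most $\sum_jg^{1-j}t_j\le(k+1)M/D$. So $\mathcal K(\lambda)\le(k+3)W$, and Lemma 4 gives
$$B_\infty\lesssim(k+3)\,\ell W. \tag{17}$$

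**Step 3: Many final coins are needed.** Let $Q$ replace $s$ by $s'=s+4D\varepsilon\le3/4$. Then $\mu(Q)=p+2\varepsilon$. The divergence per final coin is at most
$$\frac{(s'-s)^2}{s'(1-s')}\le\frac{32D\varepsilon^2}v.$$
Let $N$ be the number of final coins observed by a certifying procedure. Lemma 1 gives $\mathbb EN\ge\ell W/(32M)$.

**Step 4: Few rounds make them expensive.** Consider an $r$-round procedure. Call a conversation *$j$-committed* if it is active just before turn $t_j$, and that turn is generated in a round whose target length for it is at least $t_{j+1}$. Let $N_j$ be the number of such conversations, for $1\le j\le k$.

A $j$-committed conversation pays for all turns in $(t_j,t_{j+1}]$, since it cannot finish before turn $t_{k+1}$. These intervals are disjoint. The expected cost is therefore at least $\frac12\sum_jt_{j+1}\mathbb EN_j$.

Whether a conversation is $j$-committed is decided before its transitions at $t_j,\ldots,t_k$ are seen. It then reaches the final coin with probability at most $g^{-(k-j+1)}$.

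On the other hand, a conversation whose final coin is observed passes $t_1,\ldots,t_{k+1}$ in at most $r$ rounds. At most $r-1$ of the $k$ consecutive pairs are split between rounds. So it is $j$-committed for at least $k+1-r$ values of $j$. Combining these facts,
$$(k+1-r)\,\mathbb EN\le\sum_{j=1}^kg^{-(k-j+1)}\,\mathbb EN_j=\frac1{g\,t_{k+1}}\sum_{j=1}^kt_{j+1}\,\mathbb EN_j.$$
Together with Step 3 and $t_{k+1}\ge M/2$, this gives
$$B_r\ge(k+1-r)\,g\,\ell W/128. \tag{18}$$
Now (17) and (18) imply (16). ∎

*Proof of Corollary 1.* By (12), $p/\varepsilon^2\le64B_\infty/\ell$. We have $G^3\le(p/\varepsilon)\,\varepsilon^{-1}$ and $G^4\le\varepsilon^{-2}$. Thus $G^3\lesssim B_\infty$ and $G^4\lesssim B_\infty/p$, and Theorem 2(a) gives both bounds.

For optimality, fix $r$ and $\delta$, take $k=r$, and let the integer $x$ tend to infinity. The parameters $(M,p,\varepsilon)=(x,1/x,1/x^2)$ give $G=x$ and $W$ of order $x^3$. For fixed $p$, the parameters $(M,\varepsilon)=(x^2,1/x^2)$ give $G=x$ and $W$ of order $x^4$. In both cases (17) and (18) give $B_\infty=O(W)$ and $B_r=\Omega(x^{1/r}W)$. ∎

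### B.5 Proof of Theorem 3

**Part (a).** Put $\beta=(2B^*+M\log|\mathcal P|)/\ell$ and $\Lambda_s=\sqrt{\beta/s}/\varepsilon$. Applying (12) at horizon $M$ gives $\beta\ge M$.

Fix a horizon $t$. For each $P\in\mathcal P$, Lemma 2 gives an intensity $\lambda^P$ with $\mathcal V\le16\varepsilon^2$ and $\mathcal K\le2\beta$ under $P$. Define
$$\rho^P_s=\frac{\min\bigl\{\Lambda_s,\ \max\{\lambda^P_s,\Lambda_M\}\bigr\}}{\Lambda_1}\in\bigl[M^{-1/2},\,s^{-1/2}\bigr].$$
Let $\tilde A^P$ be the estimator (3) with this policy and the predictions $m^*$ of $P$. It is computable from data censored at $C=\min\{M,\lfloor U^{-2}\rfloor\}$. It is unbiased under every law, and by (11) it lies in an interval of length $2\sqrt M$. By (10) and Lemma 3, as in Appendix B.3, its variance under $P$ is at most $19\varepsilon^2\Lambda_1=19\varepsilon\sqrt\beta$.

Collect $2n$ conversations. On the first $n$, select the estimator with the smallest sample variance. On the other $n$, compute its empirical Bernstein interval. By independence, this interval is valid under every law.

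Suppose the true law lies in $\mathcal P$, and put $y=\log(8|\mathcal P|/\delta)$. By (14) and a union bound, with probability at least $1-\delta/4$ the selected estimator has standard deviation at most
$$\bigl(19\varepsilon\sqrt\beta\bigr)^{1/2}+4\sqrt{2My/(n-1)}.$$
Note that $My\lesssim\ell\beta$. By (15), with probability at least $1-\delta$ the interval covers and has half-width
$$\lesssim\bigl(\varepsilon\ell\sqrt\beta/n\bigr)^{1/2}+\ell\sqrt\beta/n.$$
This is at most $\varepsilon/2$ when $n$ is a large enough constant multiple of $\ell\sqrt\beta/\varepsilon$. The expected cost is at most
$$4n\sqrt M\lesssim\sqrt{B_{\rm full}\cdot\ell\beta}.$$
Neither $n$ nor the censoring times depend on $t$.

**Part (b).** The first response names a group $j\in\{1,\ldots,k\}$, each with probability $1/(2k)$. Otherwise the conversation is inert. In group $j$, a fair coin is tossed at turn $s_j=M-2j+1\ge M/2$. It decides whether the event occurs at that turn or at the next one.

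At horizon $t=s_j$, only group $j$ is undecided after the first turn. At all other horizons, no group is. Use the intensity $\varepsilon^{-2}$ at the first turn, $1/(k\varepsilon^2)$ on the undecided group, and $1/\varepsilon$ elsewhere. Then
$$\mathcal V\le\varepsilon^2,\qquad \mathcal K\le\frac1{\varepsilon^2}+\frac M{2k^2\varepsilon^2}+\frac M\varepsilon\lesssim\frac M{k^2\varepsilon^2}.$$
Lemma 4 gives $B^*\lesssim B_{\rm full}/k^2$.

Now raise the bias of the coin in group $j$ to $\frac12+4k\varepsilon\le\frac34$. This increases $\mathbb P(T\le s_j)$ by $2\varepsilon$, with a divergence of at most $86k^2\varepsilon^2$ per toss. By Lemma 1, certification at horizon $s_j$ requires at least $\ell/(86k^2\varepsilon^2)$ tosses in group $j$ in expectation. Each toss costs at least $M/2$ turns, and the groups are disjoint. The total cost is at least $B_{\rm full}/(172k)$.

**Part (c).** Let $u=2\varepsilon\sqrt d\le1/2$. For $\theta\in\{0,1\}^d$, define a law $P_\theta$ with one prompt as follows. The first response is one of the symbols $1,\ldots,d,\star$, each with probability $u/d$. Otherwise the conversation is inert. After symbol $j$, the event occurs at turn $M$ if $\theta_j=1$, and never otherwise. After $\star$, there is no event, and turn $M$ prints $\theta$. Let $\mathcal P$ consist of the laws for which $\theta$ has $d/2$ ones. Each has event rate $p=\varepsilon\sqrt d$.

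When $\theta$ is known, the first turn determines the outcome at every horizon. Apply Lemma 4 with $\lambda_1=p/\varepsilon^2$ and all later intensities equal to $1/\varepsilon$. This gives $B^*\lesssim\ell(M+\sqrt d)/\varepsilon$.

A dynamic procedure that does not know $\theta$ opens $\lceil(d/u)\log(2/\delta)\rceil$ conversations and completes one that shows $\star$. It rejects if there is none, or if no string with $d/2$ ones is printed. Otherwise it runs the procedure for the printed $\theta$ on fresh conversations, at tolerance $\delta/2$. This certifies every member of $\mathcal P$ at a cost of the same order.

Now consider a static procedure that completes $n$ conversations in expectation. It costs at least $Mn$. Suppose that $n\le\sqrt d/(100\varepsilon)$, so that $nu/d\le1/50$. Draw $\theta$ uniformly among strings with $d/2$ ones, or uniformly among strings with $d/2+\sqrt d$ ones. In the second case the event rate is $p+2\varepsilon$.

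The censoring times and first responses have the same law in both cases. With probability at least $49/50$, no conversation showing $\star$ is completed. The only remaining information is then the value of $\theta$ at $J$ distinct coordinates, chosen independently of $\theta$, where $\mathbb EJ\le nu\le d/50$.

Reveal these values one at a time. While fewer than $d/4$ are known, the conditional probability of a one lies in $[1/3,2/3]$ in the first case. In the second case it is larger by at most $4/(3\sqrt d)\le1/12$. Each value therefore contributes a divergence of at most $10/d$. By Pinsker's inequality, the conditional total variation distance is at most $\sqrt{5J/d}$. This bound holds trivially when $J>d/4$.

By Jensen's inequality, the two transcript laws are at distance at most $1/50+\sqrt{1/10}<1/2$. Requirement (1) needs a distance of at least $1-2\delta\ge1/2$. Hence $n>\sqrt d/(100\varepsilon)$, which proves the claim. ∎
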